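# A Short Proof of Liberti's Theorem on Reduction Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liberti showed that, in a bilinear program with independent linear equations $Ax=b$, the products of these equations with the variables can replace the bilinear constraints indexed by any set of basic variables of an associated "companion" system. We give a three-sentence proof which needs no change of variables. The same sentences prove the converse for the set defined by the equations alone, before bounds and other constraints are imposed. The original proof is already short and rests on the same fact of linear algebra, so the simplification is a modest one.

**Keywords:** bilinear, reformulation, RLT, reduction constraint, companion system.

## 1 Introduction

We consider optimization problems that can be written as

$$\left.\begin{array}{rl}
\min_x & x^TQx+c^Tx+f(x)\\
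& Ax=b\\
& x\in X,
\end{array}\right\}\tag{1}$$

where $Q$ is a real $n\times n$ matrix, $c\in\mathbb R^n$, $b\in\mathbb R^m$, and $A$ is a real $m\times n$ matrix of rank $m$. The function $f$ and the set $X\subseteq\mathbb R^n$ are arbitrary, so $X$ may encode bounds, inequalities, nonlinear equations or integrality.

Branch-and-Bound methods for (1) usually give each product $x_ix_j$ its own variable and then relax the equation defining that variable [McC76]. It is therefore useful to know which of these equations can be enforced by linear constraints. The main theorem of Liberti [Lib02b, Theorem 3.5] answers this question, and our purpose is to simplify its proof.

The idea of multiplying linear constraints by variables comes from the Reformulation-Linearization Technique (RLT); see [SA92]. Liberti treated a single multiplier in [Lib02a] and all multipliers together in [Lib02b]. In both papers the proof rewrites the new constraints as a homogeneous system in the differences between the product variables and the products themselves. The method was developed for sparse problems in [LP06] and extended to polynomial problems in [CHL+12]. Sherali, Dalkiran and Liberti [SDL12] showed, also for polynomial problems, that it is enough to keep the products of nonbasic variables of $Ax=b$. In degree two this gives some, but not all, of the choices allowed by Liberti's theorem (see section 6).

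Our argument is that, once $x$ is fixed, the new constraints are a linear system of which we already know a solution. Only uniqueness remains to be decided, and this requires no rewriting. Section 2 fixes the notation and section 3 contains the whole proof. Section 4, on which the proof does not depend, evaluates the number of replaced constraints. Section 5 states what has been saved.

We use two elementary facts.

1. A solvable linear system has exactly one solution if and only if the columns of its matrix are linearly independent.
2. A set of basic variables of a linear system corresponds to a maximal independent set of columns. Its size is the rank of the matrix.

## 2 Problem Reformulation

Let $E=\{(i,j)\mid 1\le i\le j\le n\}$. We introduce a vector of variables $w=(w_{ij})_{(i,j)\in E}$ and write $W$ for the symmetric matrix with these entries. Problem (1) becomes

$$\left.\begin{array}{rl}
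\min_{x,w} & \operatorname{tr}(QW)+c^Tx+f(x)\\
& Ax=b\\
& w_{ij}=x_ix_j\quad\forall (i,j)\in E\\
& x\in X,\quad w^L\le w\le w^U,
\end{array}\right\}\tag{2}$$

where $w^L,w^U$ are valid, possibly infinite, bounds on the products. Following [Lib02b], we refer to the equations $w_{ij}=x_ix_j$ as the *$w$-defining constraints*. The equations of (2) describe the set

$$C=\{(x,w)\mid Ax=b\ \wedge\ \forall (i,j)\in E\ (w_{ij}=x_ix_j)\}.$$

## 3 Reduction Constraints

Multiplying each equation of $Ax=b$ by each variable and writing the products in terms of $w$ gives $mn$ linear equations. In the usual matrix notation (as in [QY23]) they read

$$AW=bx^T.\tag{3}$$

**3.1 Definition**
*Equations (3) are the **reduction constraints**. We denote by $B$ the $mn\times|E|$ matrix of the coefficients of $w$ in (3), by $t$ its rank, and by $B_I$ the submatrix formed by the columns indexed by $I\subseteq E$.*

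The *companion system* of [Lib02b] is $AZ=0$ in a symmetric unknown $Z$. It has the same left-hand side as (3), so its matrix is $B$.

If we add the reduction constraints and drop the $w$-defining constraints indexed by $I$, the set $C$ turns into

$$R_I=\{(x,w)\mid Ax=b\ \wedge\ AW=bx^T\ \wedge\ \forall (i,j)\in E\setminus I\ (w_{ij}=x_ix_j)\}.$$

**3.2 Theorem**
*Let $A$ have rank $m$ and let $I\subseteq E$. Then $R_I=C$ if and only if the columns of $B_I$ are linearly independent.*

*Proof.* Fix any $x$ with $Ax=b$ (one exists, as $A$ has rank $m$), and set $w_{ij}=x_ix_j$ for $(i,j)\notin I$. Then (3) is a linear system with matrix $B_I$ in the remaining $w_{ij}$, and the products $x_ix_j$ solve it, because $Axx^T=bx^T$. The equality $R_I=C$ says that for every such $x$ there is no other solution, and by fact 1 this holds exactly when the columns of $B_I$ are independent. □

By fact 2, $R_I=C$ whenever $I$ indexes a set of basic variables, and the largest number of constraints that can be dropped from the description of $C$ is exactly $t$. Imposing the other constraints of (2) on both sets gives the statement for programs. Part (a) below is Theorem 3.5 of [Lib02b], and part (b) shows when its count is best possible.

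**3.3 Corollary**
*Add the reduction constraints to problem (2) and drop the $w$-defining constraints indexed by $I$.*

*(a) If $I$ indexes any set of basic variables of the companion system, then exactly $t$ constraints are dropped and the feasible region is unchanged.*

*(b) If $|I|>t$ and (2) has a feasible point with $w^L<w<w^U$ in every component, then the feasible region becomes strictly larger.*

*Proof.* The old and new regions are $C\cap S$ and $R_I\cap S$, where $S=\{(x,w)\mid x\in X\wedge w^L\le w\le w^U\}$. Part (a) thus follows from theorem 3.2 and fact 2. In part (b), some $u\ne0$ supported in $I$ satisfies $Bu=0$. If $(x,w)$ is the given point and $\varepsilon>0$ is small, then $(x,w+\varepsilon u)$ lies in $R_I\cap S$ but not in $C$. Since $C\subseteq R_I$, the region has grown. □

Some hypothesis on the bounds is needed in (b). If $X$ is a single point and the bounds fix $w$ at its products, then every $w$-defining constraint is redundant.

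The two results which precede the main theorem in [Lib02b] need no separate argument. Proposition 3.4 of that paper is the case $I=E$ of theorem 3.2. Moreover, our proof holds word for word for any subset of the equations (3), with $B$ restricted to the corresponding rows. For the equations with a single multiplier $x_k$, the coefficient matrix of the $k$-th column of $W$ is $A$ itself, and this gives Lemma 3.3 of [Lib02b].

## 4 Rank of the Companion System

In section 3 of [Lib02b] it is conjectured that the largest possible value of $t$ is $\frac12m(m+1)+m(n-m)$. In fact every $A$ of rank $m$ gives this value. We include the computation for completeness and do not claim it as new. The formula is familiar from symmetric matrix completion [SC10, JT26], and the choice of constraints to keep is the quadratic case of [SDL12].

**4.1 Proposition**
*Let $A$ have rank $m$, and number the variables so that its first $m$ columns are independent. Then*

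$$t=\tfrac12m(m+1)+m(n-m),$$

*and $I_0=\{(i,j)\in E\mid i\le m\}$ indexes a set of basic variables of the companion system.*

*Proof.* Write $A=(A_1\mid A_2)$ with $A_1$ invertible, and let $F=-A_1^{-1}A_2$. Partition the symmetric matrix $Z$ accordingly. The system $AZ=0$ says that $Z_{12}=FZ_{22}$ and $Z_{11}=FZ_{12}^T$, or equivalently

$$Z_{12}=FZ_{22},\qquad Z_{11}=FZ_{22}F^T.$$

Hence each symmetric $Z_{22}$ extends to exactly one symmetric solution $Z$. In other words, the variables outside $I_0$ can be chosen freely and determine those in $I_0$. So $I_0$ indexes a set of basic variables, and $t=|I_0|=\frac12m(m+1)+m(n-m)$. □

The number of $w$-defining constraints kept in corollary 3.3(a) is therefore $\frac12(n-m)(n-m+1)$. It is zero only when $m=n$.

## 5 Comparison with the Earlier Proof

The simplest earlier proof we know that covers every set of basic variables is Liberti's. Even when written in matrix notation, it has the following steps.

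1. Check that the true products satisfy (3).
2. Substitute $Ax$ for $b$ in (3) and factor, obtaining $A(W-xx^T)=0$.
3. Introduce the variables $Z=W-xx^T$, so that (3) becomes the companion system and the retained constraints say that its nonbasic variables vanish.
4. Apply uniqueness of solutions to get $Z=0$.
5. Return to the variables $w$.

The proof of theorem 3.2 keeps step 1 and the appeal to uniqueness in step 4, and omits the rest. Steps 2, 3 and 5 serve to pass to a system with an evident solution, namely zero, and back again. But step 1 has already supplied a solution of the original system, so the same check can serve for both inclusions between $C$ and $R_I$. Since fact 1 is an equivalence, we also obtain the converse, which the proof in [Lib02b] does not address.

The two arguments share their underlying principle: subtracting the known solution from our linear system recovers the companion system. What we gain is the removal of the auxiliary variables and of the passage between two systems.

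## 6 Example

Take the single equation $x_1+x_2=1$, as in Example 1 of [Lib02b]. The reduction constraints are

$$\begin{pmatrix}1&1&0\\0&1&1\end{pmatrix}
\begin{pmatrix}w_{11}\\w_{12}\\w_{22}\end{pmatrix}
=\begin{pmatrix}x_1\\x_2\end{pmatrix}.$$

Any two columns are independent, but the three together are not. By theorem 3.2, any one of the three $w$-defining constraints suffices to describe $C$, and at least one must be kept. Proposition 4.1 keeps $w_{22}=x_2^2$ or, after renumbering, $w_{11}=x_1^2$. The third choice, $w_{12}=x_1x_2$, does not arise from a basis of $A$. This is why a proof that treats only products of nonbasic variables of $Ax=b$ does not give the full theorem.

## 7 Conclusion

For fixed $x$ with $Ax=b$, the reduction constraints form a linear system in $w$ which the true products solve. Liberti's theorem follows because a solution is determined by its nonbasic coordinates. When $A$ has rank $m$, the same observation identifies all the sets of $w$-defining constraints that the reduction constraints can replace in the description of $C$. The largest of these sets have $\frac12m(m+1)+m(n-m)$ elements.
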